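\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mb}{\mathbf}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\La}{\boldsymbol{\Lambda}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Dimension-Free Convergence Rates for Sparse Principal Component Analysis via Variable Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse principal component analysis (SPCA) is often computed by variable projection, which alternates a proximal gradient step with a Procrustes rotation. Erichson et al.\ bounded the stationarity criterion of this method by $O(1/N)$ after $N$ steps, assuming a smooth regularizer. We prove the rate $O(1/N^2)$ for nonsmooth regularizers that produce sparsity. Suppose that an $\ell_0$ penalty is combined with a ridge or lasso term, and that the step is shortened by a fixed factor. Then the constant is independent of the size and the spectrum of the data matrix, and for a fixed number of components it is polynomial in the inverse penalty weights. For the lasso and the elastic net we obtain the same rate with explicit constants that depend on the dimension. Examples show that the exponent $2$ is optimal for the $\ell_0$ plus ridge penalty, and that it drops to $1$ if either term is removed.
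\end{abstract}

\section{Introduction}

Measurements of fluid flows, climate and gene expression often contain tens of thousands of variables, of which only a few take part in any one mode. SPCA looks for such modes by penalizing the weights of the principal components. At this scale, an iteration bound is most useful if it does not depend on the number of variables or on gaps in the spectrum.

Zou, Hastie and Tibshirani~\cite{zou} formulated SPCA as a penalized regression with an orthogonality constraint. Erichson et al.~\cite{vp} proposed a variable projection algorithm for this problem. Their Theorem~1 bounds a squared stationarity residual $T$ by
\begin{equation}\label{eq:old}
\min_{1\le t\le N}T(\A_t,\B_t)\le \frac{2(\|\X\|_2^2+L)^2}{N\|\X\|_2^2}\,f(\A_1,\B_1),
\end{equation}
where $f$ is the objective and $L$ is a Lipschitz constant for the subdifferential of the regularizer. No finite $L$ exists for a penalty with an $\ell_0$ or $\ell_1$ term. We show that such penalties admit a better exponent than the one in~\eqref{eq:old}.

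\paragraph{Contributions of this work}
The main result, Theorem~\ref{th:main}, replaces $1/N$ by $1/N^2$ for hard thresholding, with an explicit constant that is free of the dimension. Thus $O(1/\epsilon)$ iterations reach a residual of size $\epsilon$, instead of $O(1/\epsilon^2)$. The result holds for every data matrix and any number of components, and it needs no eigengap, threshold margin or rank condition. Theorems~\ref{th:soft} and~\ref{th:rank} give the same rate for soft thresholding and for the original step size, with constants that depend on the dimension. Theorem~\ref{th:lower} shows that the new exponent is optimal. It also shows that smoothness alone, the hypothesis of~\eqref{eq:old}, allows no dimension-free rate better than $1/N$.

\paragraph{Organization}
Section~\ref{sec:back} reviews earlier rates and the geometric ideas that we use. Section~\ref{sec:form} sets up the problem, and Section~\ref{sec:rates} states the upper bounds. Section~\ref{sec:ex} gives the lower bounds, and Section~\ref{sec:disc} discusses limitations. All proofs are in Appendix~\ref{sec:proofs}.

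\paragraph{Notation}
Vectors and matrices are bold. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\ip{\cdot}{\cdot}$ for its inner product, and $\|\cdot\|_2$ for the spectral norm. The penalties $\|\cdot\|_0$ and $\|\cdot\|_1$ act entrywise, and $\partial$ is the limiting subdifferential. For $V\subset\R$, we write $|V|$ for its Lebesgue measure and $V^{\delta}$ for $V+[-\delta,\delta]$. We use the convention $1/0=\infty$.

\section{Background}\label{sec:back}

\subsection{Convergence Rates for Sparse PCA}

To our knowledge, the best previous rate for this formulation that is uniform over the data is $1/N$. Besides~\eqref{eq:old}, it is attained for the elastic net by the alternating manifold proximal gradient method of Chen, Ma, Xue and Zou~\cite{amanpg}.

Faster rates are known for each fixed instance of many related methods, through the Kurdyka--{\L}ojasiewicz (KL) inequality. It gives trajectories of finite length for proximal alternating schemes~\cite{pam,palm}, and the rate $o(1/N^2)$ for the smallest squared gradient norm of the gradient method~\cite{josz}. On the sphere, KL exponents have been computed for $\ell_0$-penalized quadratic forms~\cite{wu} and for piecewise linear-quadratic functions~\cite{cpq}. Solari~\cite{solari} proves support identification and local rates for a related block method under margin conditions. The constants in these results depend on the instance, so they do not control the worst case over $\X$ at a given $N$. The difference is real, as the ridge example in Section~\ref{sec:ex} shows.

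\subsection{Near-Critical Values}

The usual proof of a $1/N$ rate observes that a step with residual $\epsilon$ lowers the objective by about $\epsilon^2$. We will show that such steps can only occur on a set of objective values of measure $O(\epsilon)$, so that there are $O(1/\epsilon)$ of them.

Estimates for near-critical values go back to Yomdin's quantitative Sard theorem~\cite{yomdin}. For general polynomials the constant is exponential in the number of variables. Lerario, Rizzi and Tiberio~\cite{lrt} make this dependence explicit, and they point out that quadratic maps should behave differently. Our Lemma~\ref{lem:sard} gives a polynomial constant for a quadratic function under a fixed number of quadratic constraints. Its proof combines two known ideas. D'Acunto and Kurdyka~\cite{dk} bound gradient trajectories by selecting a point of small gradient on each level set and intersecting the resulting curve with hyperplanes. Barvinok~\cite{barvinok} and Grigoriev and Pasechnik~\cite{gp} reduce systems with few quadrics to equations in few variables. We also use Lu's argument~\cite{lu} for counting the support changes of iterative hard thresholding, which was developed for convex losses.

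\section{Problem Formulation for Sparse PCA}\label{sec:form}

Let $\X\in\R^{n\times p}$ be nonzero, let $1\le k\le p$, and put $\lambda=\|\X\|_2^2$ and $\bS=\X^\top\X/\lambda$. We measure the regularizer in units of $\lambda$ and consider
\[
\min_{\A,\B\in\R^{p\times k}}\ f(\A,\B)=\tfrac12\|\X-\X\B\A^\top\|^2+\lambda\psi(\B)
\quad\text{subject to}\quad \A^\top\A=\mb I .
\]
Here $\psi\ge0$ is proper and lower semicontinuous. Let $e_k$ be the sum of the $k$ largest eigenvalues of $\bS$. Subtracting the optimal loss of ordinary PCA and dividing by $\lambda$ gives
\begin{equation}\label{eq:F}
\begin{aligned}
F(\A,\B)&=\tfrac12e_k-\ip{\A}{\bS\B}+\tfrac12\ip{\B}{\bS\B}+\psi(\B)\\
&=\tfrac12\big(e_k-\ip{\A}{\bS\A}\big)+\tfrac12\|\bS^{1/2}(\A-\B)\|^2+\psi(\B).
\end{aligned}
\end{equation}
The three terms on the last line are nonnegative.

\subsection{The Variable Projection Iteration}

We use the step size $\tau/\lambda$, where $1/2\le\tau\le1$ throughout. From a feasible pair $(\A_0,\B_0)$ the iteration is
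\begin{equation}\label{eq:alg}
\B_{t+1}\in\prox_{\tau\psi}\big(\B_t-\tau\bS(\B_t-\A_t)\big),\qquad
\A_{t+1}\in\argmax_{\A^\top\A=\mb I}\ip{\A}{\bS\B_{t+1}} .
\end{equation}
Ties may be broken arbitrarily. Algorithm~1 of~\cite{vp} is the case $\tau=1$. We put
\[
F_t=F(\A_t,\B_t),\qquad \Delta=\max\{k,F_1\}.
\]
The standard start takes both $\A_0$ and $\B_0$ to be the matrix of $k$ leading eigenvectors of $\bS$. If $\psi(\mb 0)=0$, it gives $\Delta=k$ (see Appendix~\ref{sec:descent}).

\begin{definition}[Stationarity Criterion]
For a feasible pair, define $g\ge0$ and $T$ by
\[
g(\A,\B)^2=\min_{\La=\La^\top}\|\bS\B-\A\La\|^2+\dist^2\big(\bS(\A-\B),\partial\psi(\B)\big),
\qquad T=\tfrac12\lambda^2g^2 .
\]
\end{definition}

The matrices $\A\La$ with $\La$ symmetric form the normal space of the constraint. Hence $T$ is half the squared distance from zero to the subdifferential of the constrained objective, which is the criterion of~\cite{vp}.

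\subsection{Regularizers for Sparsity}

The four penalties in Table~1 of~\cite{vp} belong to the family
\begin{equation}\label{eq:psi}
\psi(\B)=\alpha_0\|\B\|_0+\alpha_1\|\B\|_1+\beta\|\B\|^2,\qquad \alpha_0,\alpha_1,\beta\ge0 .
\end{equation}
For this family we evaluate the criterion at
\[
P_t=(\A_t,\B_t)\ \text{ if }\alpha_1=0,\qquad P_t=(\A_t,\B_{t+1})\ \text{ if }\alpha_1>0,
\]
and we write $g_t=g(P_t)$. The second pair is the one held by the algorithm just after thresholding, so it costs nothing to return.

\section{Fast Rates for Sparse PCA}\label{sec:rates}

We begin with a descent estimate of a standard type.

\begin{proposition}\label{pr:descent}
Let $t\ge1$. Then $F_{t+1}\le F(\A_t,\B_{t+1})\le F_t$, and:
\begin{enumerate}
\item[(a)] For every $\psi$, we have $g(\A_t,\B_{t+1})^2\le2(1+\sqrt{2\Delta})(F_t-F_{t+1})$.
\item[(b)] Suppose that $\nabla\psi$ is $\ell$-Lipschitz, or that $\psi$ has the form~\eqref{eq:psi} with $\alpha_1=0$ and $\ell=2\beta$. Then $g(\A_t,\B_t)^2\le2(\tau^{-1}+\ell)(F_t-F_{t+1})$.
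\end{enumerate}
\end{proposition}

Summing (b) recovers~\eqref{eq:old}. Summing (a) gives a $1/N$ rate without smoothness or convexity. From now on $\psi$ has the form~\eqref{eq:psi}, and we set
\[
\nu=1+2\beta+\sqrt{2\Delta},\qquad R^2=7\Delta+\min\{\Delta/\beta,\ \Delta^2/\alpha_1^2\},
\]
\[
K_s=\begin{cases}3(s+1),&k=1\text{ and }\alpha_1=0,\\
\big(4(k+1)(s+k+1)\big)^{k^2+k+2},&\text{otherwise.}\end{cases}
\]

\subsection{Sparse PCA with Hard Thresholding}

\begin{theorem}[Dimension-Free Rate]\label{th:main}
Let $\alpha_0>0$, $\alpha_1+\beta>0$ and $\tau<1$. Put $s=\Delta/\alpha_0$, $\kappa=1-\tau$ and
\[
C=64\,\nu R K_s\Big(1+\frac{(1+2\beta)s}{\kappa}\Big).
\]
Then every run of~\eqref{eq:alg} satisfies, for all $\epsilon>0$ and $N\ge1$,
\begin{equation}\label{eq:fast}
\#\{t\ge1:g_t>\epsilon\}\le\frac C\epsilon,
\qquad
\min_{1\le t\le N}T(P_t)\le\frac{C^2\|\X\|_2^4}{2N^2}.
\end{equation}
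For any $\tau\in[1/2,1]$, the same conclusion holds with
\[
\kappa=1-\tau\max\{\mb u^\top\bS\mb u:\|\mb u\|\le1,\ \|\mb u\|_0\le2s\},
\]
provided this number is positive.
\end{theorem}

The proof is in Appendix~\ref{sec:upper}. With the standard start and $\kappa=1-\tau$, the constant depends only on $k$, $\tau$ and the three weights. For example, take $\tau=1/2$, $\alpha_1=0$ and $\alpha_0,\beta\le1$. Then
\[
C=O\big(\alpha_0^{-2}\beta^{-1/2}\big)\ \text{ for }k=1,\qquad
C=O_k\big(\alpha_0^{-(k^2+k+3)}\beta^{-1/2}\big)\ \text{ in general.}
\]
For fixed $k$ and fixed weights, a pair with $g\le\epsilon$ is therefore reached in $O(np/\epsilon)$ operations after initialization. The last part of the theorem covers the original step $\tau=1$, unless $\bS$ has a leading eigenvector with at most $2s$ nonzero entries.

\subsection{Soft Thresholding and the Full Step}

If the constant may depend on $p$, neither the $\ell_0$ term nor the condition on $\kappa$ is needed.

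\begin{theorem}\label{th:soft}
Let $\alpha_1+\beta>0$ and $\tau\in[1/2,1]$. Then~\eqref{eq:fast} holds with $C=64\,\nu RK_sM$, where
\[
s=\min\{pk,\ \Delta/\alpha_0,\ 12\Delta/\alpha_1^2\},\qquad M=\min\{3^{pk},\ (2pk+1)^s\}.
\]
If $\alpha_0=\alpha_1=0$, one may take $M=1$.
\end{theorem}

The proof is in Appendix~\ref{sec:upper}. For fixed $k$, $\Delta$ and weights, this constant is polynomial in $p$.

\subsection{Randomized Sparse PCA}

The randomized method of~\cite{vp} runs~\eqref{eq:alg} on a sketch of $\X$ with few rows. For such low-rank input, the elastic net has a constant that is polynomial in $p$ with a degree independent of the weights.

\begin{theorem}\label{th:rank}
Let $\alpha_0=0$, $\beta>0$ and $\tau\in[1/2,1]$, and let $\X$ have rank $r$. Then~\eqref{eq:fast} holds with
\[
C=192\,\nu\sqrt\Delta\,(1+1/\beta)^2(4p+1)^{rk}K_{pk}.
\]
\end{theorem}

The proof is in Appendix~\ref{sec:rank}. When $\X$ is a sketch, stationarity refers to the sketched objective.

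\section{Worst-Case Examples}\label{sec:ex}

Three examples determine the worst-case exponent for the penalty $\alpha_0\|\B\|_0+\beta\|\B\|^2$. In the first, two nearly equal modes compete. In the second there is no thresholding, and the weight vector drifts through a long sequence of modes. In the third there is no ridge term, and a single weight grows slowly to a large value.

\begin{theorem}[Lower Bounds]\label{th:lower}
Let $k=1$, $\alpha_1=0$, $\alpha_0(1+\beta)\le1/192$, $\tau\in[1/2,1]$ and $N\ge1$. In each of the following cases there are a matrix with $\|\X\|_2=1$ and a start with $\Delta=1$ such that the stated bound holds for all $1\le t\le N$.
\begin{enumerate}
\item[(a)] For any such weights, $T(\A_t,\B_t)\ge10^{-5}/N^2$, with $p=3$.
\item[(b)] If $\alpha_0=0$, then $T(\A_t,\B_t)\ge10^{-5}/N$, with $p\le4\sqrt N+2$.
\item[(c)] If $\alpha_0>0$ and $\beta=0$, then $T(\A_t,\B_t)\ge1/(64N)$.
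\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{sec:lower}. For these weights and $\tau<1$, the worst case over all data and all starts with $\Delta=1$ is thus $\Theta(1/N^2)$ if $\alpha_0\beta>0$, and $\Theta(1/N)$ otherwise. The penalty in (b) is smooth and convex, so the order of~\eqref{eq:old} is optimal under its own hypotheses. For $\beta>0$, the same example attains the order $p^2/N^2$ given by Theorem~\ref{th:soft}.

\section{Discussion}\label{sec:disc}

Variable projection converges at the rate $1/N^2$ for every penalty in~\eqref{eq:psi} with $\alpha_1+\beta>0$. Hard thresholding makes this rate independent of the dimension, because it limits both the size of the support and the number of times the support changes.

The constants are large, especially for $k>1$, and for moderate $N$ the bound from Proposition~\ref{pr:descent} is smaller. Like~\eqref{eq:old}, the results concern stationarity and do not assert global optimality. The lower bounds apply to the iteration~\eqref{eq:alg} from chosen starting points.

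\paragraph{Methodological Extensions}
We have not determined whether the lasso has a dimension-free $1/N^2$ rate. We also leave open whether the dependence on $\kappa$ can be removed at $\tau=1$, and whether the exponent in $K_s$ must grow with $k$.

\appendix
\section{Proofs of the Theorems}\label{sec:proofs}

\subsection{Technical Preliminaries}

A solution of a square system of equations is \emph{nondegenerate} if the Jacobian there is invertible. We use three classical facts.
\begin{itemize}
\item B\'ezout's bound: $l$ real polynomials of degree at most $D$ in $l$ variables have at most $D^l$ nondegenerate common zeros~\cite[Section~11.5]{bcr}.
\item Sard's theorem: the critical values of a $C^\infty$ map between Euclidean spaces have measure zero.
\item The area formula: let $h$ be a smooth function on a one-dimensional manifold and let $\Gamma$ be a Borel subset. Then $|h(\Gamma)|\le\int_\Gamma|dh|=\int_\R\#\{z\in\Gamma:h(z)=\theta,\ dh(z)\ne0\}\,d\theta$.
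\end{itemize}

\begin{lemma}\label{lem:bezout}
Let the entries of $\mb W(\mb u)\in\R^{d\times d}$ and $\mb v(\mb u)\in\R^d$ be polynomials of degree at most two in $\mb u\in\R^l$. Let $h_1,\dots,h_l$ be polynomials of degree at most two in $\mb x\in\R^d$ and at most two in $\mb u$. Then the system
\[
\mb W(\mb u)\mb x=\mb v(\mb u),\qquad h_j(\mb x,\mb u)=0\quad(1\le j\le l)
\]
has at most $(4d+2)^l$ nondegenerate real solutions.
\end{lemma}

\begin{proof}
Take any finite set of nondegenerate solutions $(\mb x_i,\mb u_i)$. Replace $(\mb W,\mb v)$ by $(\mb W+\eta\mb I,\mb v+\eta\mb x_1)$ with $\eta\neq0$ small. The first solution does not move, and $\mb W(\mb u_1)+\eta\mb I$ is invertible. By the implicit function theorem, all the chosen solutions persist as distinct nondegenerate solutions. Repeat this for each solution in turn, with perturbations small enough to preserve the invertibility already obtained. The degree bounds are unchanged, so we may assume that every $\mb W(\mb u_i)$ is invertible. In particular, the $\mb u_i$ are distinct.

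The entries of $\operatorname{adj}(\mb W)\mb v$ and the determinant of $\mb W$ have degree at most $2d$. Hence the $l$ functions
\[
(\det\mb W(\mb u))^2\,h_j\big(\mb W(\mb u)^{-1}\mb v(\mb u),\mb u\big)
\]
are polynomials of degree at most $4d+2$, and they vanish at each $\mb u_i$. Their Jacobian there is $(\det\mb W)^2$ times the Schur complement of $\mb W$ in the full Jacobian, so it is invertible. B\'ezout's bound completes the proof.
\end{proof}

\begin{lemma}[Near-Critical Values of a Quadratic Lagrangian]\label{lem:sard}
Let $q_0,\dots,q_m$ be polynomials of degree at most two on $\R^d$. For $\mb z=(\mb x,\mb y)\in\R^{d+m}$ put $\cL(\mb z)=q_0(\mb x)+\sum_{j=1}^my_jq_j(\mb x)$. For $\varrho,\epsilon>0$ let
\[
V=\{\cL(\mb z):\|\mb z\|\le\varrho,\ \|\nabla\cL(\mb z)\|\le\epsilon\}.
\]
Then $|V^{\varrho\epsilon}|\le16(d+m+1)(4d+6)^{2m+1}\varrho\epsilon$.
\end{lemma}

\begin{proof}
\emph{Step 1: selecting a curve.} Put $\omega=\varrho^2/\epsilon^2$ and
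\[
\Psi(\mb z,\mu)=\mb z+\omega\nabla^2\cL(\mb z)\nabla\cL(\mb z)+\mu\nabla\cL(\mb z),\qquad\mu\in\R .
\]
Choose a regular value $\mb c$ of $\Psi$ with $\|\mb c\|\le\varrho/2$. Then $\Psi^{-1}(\mb c)$ is a smooth one-dimensional manifold. Let $\Gamma$ be the part of it on which $\|\mb z-\mb c\|\le2\varrho$ and $\|\nabla\cL(\mb z)\|\le2\epsilon$.

Let $v\in V$ be a regular value of $\cL$. The coercive function $\|\mb z-\mb c\|^2+\omega\|\nabla\cL(\mb z)\|^2$ attains its minimum on $\cL^{-1}(v)$. This minimum is at most $(3\varrho/2)^2+\varrho^2<4\varrho^2$. By the Lagrange multiplier rule, a minimizer satisfies $(\mb z,\mu)\in\Gamma$ for some $\mu$. Thus $\cL(\Gamma)$ contains almost every point of $V$, and
\begin{equation}\label{eq:curve}
|V|\le\int_\Gamma|d\cL|\le2\epsilon\sum_{i=1}^{d+m}\int_\Gamma|dz_i| .
\end{equation}

\emph{Step 2: intersecting it with hyperplanes.} A point of $\Gamma$ with $z_i=\theta$ and $dz_i\ne0$ is a nondegenerate solution of $\Psi=\mb c$, $z_i=\theta$. Write $\nabla q_j=\mb H_j\mb x+\mb l_j$ and $\nabla_{\mb x}\cL=\mb H(\mb y)\mb x+\mb l(\mb y)$, where $\mb H$ and $\mb l$ are affine in $\mb y$. With new unknowns $w_j$, the system becomes
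\begin{align*}
\mb x+(\omega\mb H(\mb y)+\mu\mb I)(\mb H(\mb y)\mb x+\mb l(\mb y))+\omega\sum_{j=1}^mw_j(\mb H_j\mb x+\mb l_j)&=(c_1,\dots,c_d)^\top,\\
y_j+\omega\ip{\mb H_j\mb x+\mb l_j}{\mb H(\mb y)\mb x+\mb l(\mb y)}+\mu w_j&=c_{d+j}\quad(1\le j\le m),\\
w_j-q_j(\mb x)&=0\quad(1\le j\le m),\\
z_i&=\theta .
\end{align*}
Nondegeneracy is preserved, since the third line defines $\mb w$ as a function of $\mb x$. Lemma~\ref{lem:bezout} applies with $\mb u=(\mb y,\mb w,\mu)\in\R^{2m+1}$ and gives at most $(4d+2)^{2m+1}$ such points. On $\Gamma$ the coordinate $z_i$ lies in an interval of length $4\varrho$. The area formula and~\eqref{eq:curve} now give
\begin{equation}\label{eq:measure}
|V|\le8(d+m)(4d+2)^{2m+1}\varrho\epsilon .
\end{equation}

\emph{Step 3: thickening.} Append a coordinate $\xi$ to $\mb x$ and consider $\cL(\mb z)+\epsilon\xi$. This function takes every value in $V^{\varrho\epsilon}$ at a point of norm at most $\sqrt2\varrho$ where its gradient has norm at most $\sqrt2\epsilon$. Applying~\eqref{eq:measure} to it proves the lemma.
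\end{proof}

\subsection{Optimality Conditions and Proof of Proposition~\ref{pr:descent}}\label{sec:descent}

We first record two facts. By~\eqref{eq:F} and $\mb 0\preceq\bS\preceq\mb I$, every feasible pair with $F\le\Delta$ satisfies
\begin{equation}\label{eq:level}
\psi(\B)\le\Delta,\qquad\|\bS(\A-\B)\|\le\sqrt{2\Delta},\qquad\|\bS\B\|^2\le(\sqrt k+\sqrt{2\Delta})^2\le6\Delta .
\end{equation}
Next, for the penalty~\eqref{eq:psi}, every $\mb Y\in\partial\psi(\B)$ satisfies
\begin{equation}\label{eq:sub}
Y_{ij}=\alpha_1\operatorname{sign}(B_{ij})+2\beta B_{ij}\quad\text{whenever }B_{ij}\ne0 .
\end{equation}
If $\alpha_0>0$, the remaining entries of $\mb Y$ are arbitrary.

\begin{proof}[Proof of Proposition~\ref{pr:descent}]
Put $\mb G=\tau^{-1}\mb I-\bS\succeq\mb 0$ and $\mb D=\B_{t+1}-\B_t$. For every $t\ge0$, the matrix $\B_{t+1}$ minimizes
\[
Q_t(\B)=F(\A_t,\B)+\tfrac12\ip{\B-\B_t}{\mb G(\B-\B_t)} .
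\]
Therefore $F_{t+1}\le F(\A_t,\B_{t+1})\le\min Q_t\le F_t$. If $\psi(\mb 0)=0$, the standard start gives $F_1\le Q_0(\mb 0)=k/(2\tau)\le k$, as claimed in Section~\ref{sec:form}.

Now let $t\ge1$. Comparison with $\B_t$ and the optimality condition for $Q_t$ give
\begin{equation}\label{eq:Bstep}
\delta_B:=F_t-F(\A_t,\B_{t+1})\ge\tfrac12\ip{\mb D}{\mb G\mb D},\qquad
\bS(\A_t-\B_{t+1})-\mb G\mb D\in\partial\psi(\B_{t+1}).
\end{equation}
Since $\mb G\preceq2\mb I$, we have $\|\mb G\mb D\|^2\le4\delta_B$.

Take a polar decomposition $\bS\B_{t+1}=\mb U\mb H$ with $\mb U^\top\mb U=\mb I$ and $\mb H\succeq\mb 0$. Every feasible $\A$ satisfies
\[
\Tr\mb H-\ip{\A}{\bS\B_{t+1}}=\tfrac12\|(\A-\mb U)\mb H^{1/2}\|^2 .
\]
Hence $\A_{t+1}\mb H=\bS\B_{t+1}$, and this identity also holds for $t=0$. With $\delta_A=F(\A_t,\B_{t+1})-F_{t+1}$, we further obtain
\[
\|\A_t\mb H-\bS\B_{t+1}\|^2\le2\|\mb H\|_2\,\delta_A\le2(1+\sqrt{2\Delta})\,\delta_A ,
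\]
where the last step uses $\|\mb H\|_2=\|\bS\B_{t+1}\|_2$ and~\eqref{eq:level}. Adding the two residual bounds proves (a), because $1+\sqrt{2\Delta}\ge2$.

For (b), the first term of $g(\A_t,\B_t)^2$ vanishes by the identity above. So $g(\A_t,\B_t)=\|\mb E\|$, where $\mb E$ is the element of least norm in $\bS(\B_t-\A_t)+\partial\psi(\B_t)$. We claim that
\[
Q_t(\B_t-\theta\mb E)\le F_t-\theta\|\mb E\|^2+\tfrac12\theta^2(\tau^{-1}+\ell)\|\mb E\|^2 .
\]
For smooth $\psi$ this is the usual quadratic upper bound. If $\alpha_0>0=\alpha_1$, then $\mb E$ is the restriction of $\bS(\B_t-\A_t)+2\beta\B_t$ to the support of $\B_t$. Moving along $\mb E$ cannot increase $\|\cdot\|_0$, so the bound holds again. Taking $\theta=(\tau^{-1}+\ell)^{-1}$ proves (b).
\end{proof}

\subsection{From Objective Values to Iteration Counts}

\begin{lemma}\label{lem:count}
Let $V_\epsilon=\{F(P_t):t\ge1,\ g_t\le\epsilon\}$. If $|(V_\epsilon)^{\sqrt\Delta\,\epsilon}|\le\Omega\epsilon$ for all $\epsilon>0$, then~\eqref{eq:fast} holds with $C=8\nu\Omega$.
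\end{lemma}

\begin{proof}
By Proposition~\ref{pr:descent}, the interval $[F_{t+1},F_t]$ contains $F(P_t)$ and has length at least $g_t^2/(2\nu)$. Choose a subinterval $I_t$ of exactly this length that contains $F(P_t)$. The intervals $I_t$ have disjoint interiors. Since $g_t^2/(2\nu)\le\Delta$ and $2\nu\ge1$, we also have $|I_t|\le\sqrt\Delta\,g_t$.

If $\epsilon/2<g_t\le\epsilon$, then $I_t\subset(V_\epsilon)^{\sqrt\Delta\,\epsilon}$ and $|I_t|\ge\epsilon^2/(8\nu)$. There are thus at most $8\nu\Omega/\epsilon$ such indices. Summing this bound over $2\epsilon,4\epsilon,\dots$ proves the first inequality in~\eqref{eq:fast}. It implies $N\le C/\epsilon$ whenever $0<\epsilon<\min_{t\le N}g_t$. Hence $\min_{t\le N}g_t\le C/N$, which is the second inequality.
\end{proof}

The next lemma removes the ambient dimension, even though $\A$ is dense.

\begin{lemma}\label{lem:pattern}
Fix a sign pattern $\boldsymbol\Xi\in\{0,\pm1\}^{p\times k}$ with at most $s$ nonzero entries, and let $\varrho,\epsilon>0$. Let $V$ be the set of values $F(\A,\B)$ at feasible pairs with
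\[
\operatorname{sign}\B=\boldsymbol\Xi,\qquad g(\A,\B)\le\epsilon,\qquad k+\|\B\|^2+\|\bS\B\|^2\le\varrho^2 .
\]
Then $|V^{\varrho\epsilon}|\le8K_s\varrho\epsilon$. If $\alpha_0=\alpha_1=0$, this holds with $s=pk$ and no restriction on the signs.
\end{lemma}

\begin{proof}
Let $\mathcal B$ be the space of matrices supported within the support of $\boldsymbol\Xi$. Let $\mathcal E$ be the span of the columns of $\bS$ indexed by the nonzero rows of $\boldsymbol\Xi$, and let $\boldsymbol\Pi$ be the orthogonal projector onto $\mathcal E$. Both spaces have dimension at most $s$, and $\boldsymbol\Pi\bS\B=\bS\B$ for $\B\in\mathcal B$. For $\mb U\in\mathcal E^k$, $\mb V\in\R^{k\times k}$, $\B\in\mathcal B$ and symmetric $\La$, define
\begin{align*}
\cL={}&\tfrac12e_k-\ip{\mb U}{\bS\B}+\tfrac12\ip{\B}{\bS\B}+\alpha_0\|\boldsymbol\Xi\|_0+\alpha_1\ip{\boldsymbol\Xi}{\B}+\beta\|\B\|^2\\
&+\tfrac12\ip{\La}{\mb U^\top\mb U+\mb V^\top\mb V-\mb I}.
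\end{align*}
In orthonormal coordinates this has the form of Lemma~\ref{lem:sard}, with $d\le sk+k^2+s$ and $m=k(k+1)/2$. For the last assertion of the lemma, take $\mathcal B=\R^{p\times k}$ and $\mathcal E=\R^p$ instead.

Given a pair as in the statement, put
\[
\mb U=\boldsymbol\Pi\A,\qquad\mb V=(\A^\top(\mb I-\boldsymbol\Pi)\A)^{1/2},\qquad\La=\tfrac12(\A^\top\bS\B+\B^\top\bS\A).
\]
This $\La$ attains the minimum in the definition of $g$, and $\|\La\|\le\|\bS\B\|$. We have $\mb U^\top\mb U+\mb V^\top\mb V=\mb I$. So $\cL=F(\A,\B)$, $\nabla_{\La}\cL=\mb 0$, and the point $(\mb U,\mb V,\B,\La)$ has norm at most $\varrho$. Moreover,
\[
\|\nabla_{\mb U}\cL\|^2+\|\nabla_{\mb V}\cL\|^2=\|\mb U\La-\bS\B\|^2+\|\mb V\La\|^2=\|\A\La-\bS\B\|^2 .
\]
The matrices $\bS\mb U$ and $\bS\A$ have the same projection onto $\mathcal B$. By~\eqref{eq:sub}, $\nabla_{\B}\cL$ is therefore the projection onto $\mathcal B$ of every element of $\bS(\B-\A)+\partial\psi(\B)$. Thus $\|\nabla\cL\|\le g(\A,\B)\le\epsilon$.

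Put $D=4(k+1)(s+k+1)$. Then $4d+6\le D$ and $d+m+1\le D/2$, so Lemma~\ref{lem:sard} gives $|V^{\varrho\epsilon}|\le8D^{k^2+k+2}\varrho\epsilon$.

It remains to improve this when $k=1$ and $\alpha_1=0$. Now $\La=y$ is a scalar, and $\cL+y/2$ is a constant $c$ plus a quadratic form in $\mb x=(\mb U,\mb V,\B)$. Take values $v_1<\dots<v_J$ in $V$ with gaps at least $5\varrho\epsilon$, together with the points $(\mb x_i,y_i)$ constructed above. Let $\mb r_i=\nabla_{\mb x}\cL(\mb x_i,y_i)$, and let $\mb u_i\in\mathcal E\times\R$ be the unit vector formed by the first two blocks of $\mb x_i$. Homogeneity and symmetry of the quadratic form give
\[
v_i+\tfrac12y_i-c=\tfrac12\ip{\mb x_i}{\mb r_i},\qquad
(y_i-y_j)\ip{\mb u_i}{\mb u_j}=\ip{\mb r_i}{\mb x_j}-\ip{\mb r_j}{\mb x_i}.
\]
For $i\ne j$, the first identity yields $|y_i-y_j|\ge8|i-j|\varrho\epsilon$. The second then yields $|\ip{\mb u_i}{\mb u_j}|\le1/(4|i-j|)$. The Gram matrix of the $\mb u_i$ thus has trace $J$, squared Frobenius norm at most $2J$, and rank at most $s+1$. The Cauchy--Schwarz inequality for its eigenvalues gives $J\le2(s+1)$. For a maximal family, the intervals $[v_i-6\varrho\epsilon,v_i+6\varrho\epsilon]$ cover $V^{\varrho\epsilon}$. Hence $|V^{\varrho\epsilon}|\le24(s+1)\varrho\epsilon$.
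\end{proof}

\subsection{Proof of Theorems~\ref{th:main} and~\ref{th:soft}}\label{sec:upper}

By~\eqref{eq:level}, every pair $P_t=(\A,\B)$ satisfies $\|\B\|_0\le\Delta/\alpha_0$ and $k+\|\B\|^2+\|\bS\B\|^2\le R^2$. Suppose that these pairs use at most $M$ sign patterns, each with at most $s$ nonzero entries. Since $R\ge\sqrt\Delta$, Lemma~\ref{lem:pattern} allows $\Omega=8RK_sM$ in Lemma~\ref{lem:count}. Hence~\eqref{eq:fast} holds with $C=64\nu RK_sM$, and it remains to bound $M$ and $s$.

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $b\ne0$ be an entry returned by the proximal map at the input $z$. It is the stationary point of the quadratic
\[
u\mapsto\tfrac1{2\tau}(u-z)^2+\alpha_1\operatorname{sign}(b)u+\beta u^2 .
\]
The value of this quadratic at $0$ exceeds its value at $b$ by $\frac12(\tau^{-1}+2\beta)b^2$. Optimality of $b$ requires this difference to be at least $\alpha_0$.

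If $t\ge1$ and $\operatorname{sign}\B_{t+1}\ne\operatorname{sign}\B_t$, it follows that $\|\mb D\|^2\ge2\alpha_0/(\tau^{-1}+2\beta)$. Each column of $\mb D$ has at most $2s$ nonzero entries. For either definition of $\kappa$, inequality~\eqref{eq:Bstep} gives
\[
F_t-F_{t+1}\ge\frac\kappa{2\tau}\|\mb D\|^2\ge\frac{\kappa\alpha_0}{1+2\beta}.
\]
The total decrease is at most $\Delta=s\alpha_0$. Thus the pattern changes at most $(1+2\beta)s/\kappa$ times, and $M\le1+(1+2\beta)s/\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:soft}]
Suppose $\alpha_1>0$. The subgradient in~\eqref{eq:Bstep} has norm at most $(\sqrt2+2)\sqrt\Delta$. By~\eqref{eq:sub}, its entries on the support of $\B_{t+1}$ have magnitude at least $\alpha_1$. Hence $\|\B_{t+1}\|_0\le12\Delta/\alpha_1^2$ for $t\ge1$. The stated $s$ is therefore valid in all cases. There are at most $\min\{3^{pk},(2pk+1)^s\}$ patterns with at most $s$ nonzero entries. If $\alpha_0=\alpha_1=0$, the last assertion of Lemma~\ref{lem:pattern} allows $M=1$.
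\end{proof}

\subsection{Proof of Theorem~\ref{th:rank}}\label{sec:rank}

\begin{proof}
We replace each nearly stationary pair by a nearby pair whose pattern belongs to a short list. Put $\zeta=1+1/\beta$. Let $P_t=(\A,\B)$ satisfy $g_t\le\epsilon$, and define
\[
\mb Y=\bS(\A-\B),\qquad B'_{ij}=\operatorname{sign}(Y_{ij})\max\{|Y_{ij}|-\alpha_1,0\}/(2\beta).
\]
Then $\mb Y\in\partial\psi(\B')$, while $\dist(\mb Y,\partial\psi(\B))\le\epsilon$. Since $\psi$ is $2\beta$-strongly convex, $\|\B-\B'\|\le\epsilon/(2\beta)$. The two residuals in $g(\A,\B')$ are at most $\epsilon+\epsilon/(2\beta)$ and $\epsilon/(2\beta)$. Hence $g(\A,\B')\le\zeta\epsilon$.

By~\eqref{eq:level}, both $\|\B\|$ and $\|\B'\|$ are at most $\zeta\sqrt\Delta$. The convex function $F(\A,\cdot)$ has a subgradient of norm at most $\zeta\epsilon$ at each of these two points. Therefore
\[
|F(\A,\B)-F(\A,\B')|\le\zeta\epsilon\|\B-\B'\|\le2\zeta^2\sqrt\Delta\,\epsilon .
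\]

Each column $\mb y$ of $\mb Y$ lies in the $r$-dimensional range of $\bS$. The signs of the $2p$ affine functions $y_i\pm\alpha_1$ determine the signs of the corresponding column of $\B'$. By the standard count of faces in a hyperplane arrangement, $h$ affine functions on $\R^r$ realize at most $\sum_{i\le r}2^i\binom hi\le(2h+1)^r$ sign vectors. So $\B'$ has one of at most $(4p+1)^{rk}$ patterns.

Apply Lemma~\ref{lem:pattern} to each of them, with radius $3\zeta\sqrt\Delta$ and tolerance $\zeta\epsilon$. The resulting neighborhoods have radius $3\zeta^2\sqrt\Delta\,\epsilon$, so together they contain $(V_\epsilon)^{\sqrt\Delta\,\epsilon}$. Lemma~\ref{lem:count} applies with $\Omega=24\zeta^2\sqrt\Delta\,(4p+1)^{rk}K_{pk}$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:lower}}\label{sec:lower}

\begin{proof}
We specify $\bS$ and take any $\X$ with $\X^\top\X=\bS$. Write $\mb a_t,\mb b_t$ for the iterates. Each start has $\|\mb b_0\|=1/2$ and $\mb a_0=\bS\mb b_0/\|\bS\mb b_0\|$. Thus $F_1\le Q_0(\mb 0)\le1$ and $\Delta=1$. The proximal map sends an entry $z$ to $z/(1+2\tau\beta)$ if $z^2>2\tau\alpha_0(1+2\tau\beta)$, and to zero if the reverse strict inequality holds.

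\emph{Diagonal data.} For (a) and (b), let $\bS$ be diagonal. One eigenvalue equals $1$; its coordinate starts at zero and remains zero. The other eigenvalues $\sigma_i$ lie in $[1/4,1/2]$ and are at least $\eta$ apart, and their coordinates start positive. Put $\rho_t=\|\bS\mb b_t\|$. The input to the proximal map has entries
\[
z_i=\chi_t(\sigma_i)b_{t,i}\ge\tau a_{t,i}/4,\qquad\chi_t(\sigma)=1-\tau\sigma+\tau\sigma^2/\rho_t .
\]
Hence coordinate $i$ survives thresholding if $a_{t,i}^2>64\alpha_0(1+\beta)$. On $[1/4,1/2]$ we have $\chi_t>0$, $|\chi_t'|\le8\chi_t$ and $\chi_t''\ge0$. Put $\phi_t=\sum_{j<t}\log\chi_j$. As long as all the positive coordinates survive,
\begin{equation}\label{eq:drift}
a_{t,i}\propto a_{0,i}\,e^{\phi_t(\sigma_i)},\qquad|\phi_t'|\le8t,\qquad\phi_t''\ge-64t .
\end{equation}
Let $h(\sigma)=\sigma^2/(\sigma+2\beta)$, so that $h'\ge1/(1+8\beta)$ on $[1/4,1/2]$. Using~\eqref{eq:sub}, $b_{t,i}=\rho_ta_{t,i}/\sigma_i$ and $\sum_ia_{t,i}^2=1$, we get
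\begin{equation}\label{eq:var}
\begin{aligned}
T(\mb a_t,\mb b_t)&=\frac12\sum_i\Big(1+\frac{2\beta}{\sigma_i}\Big)^2a_{t,i}^2\big(\rho_t-h(\sigma_i)\big)^2\\
&\ge\frac{(1+4\beta)^2}4\sum_{i,j}a_{t,i}^2a_{t,j}^2\big(h(\sigma_i)-h(\sigma_j)\big)^2
\ge\frac{\eta^2}{16}\Big(1-\max_ia_{t,i}^2\Big).
\end{aligned}
\end{equation}

\emph{(a)} Take $\sigma_1=1/2$ and $\sigma_2=1/2-\eta$ with $\eta=1/(32N)$, and let $a_{0,1}=a_{0,2}$. By induction and~\eqref{eq:drift}, $|\log(a_{t,1}/a_{t,2})|\le1/4$ for $t\le N$. Indeed, this inequality makes both squared coordinates larger than $1/3$, so both survive the next step. Then~\eqref{eq:var} gives $T\ge\eta^2/48\ge10^{-5}/N^2$.

\emph{(b)} Put $J=\lfloor\sqrt N\rfloor+1$ and $\eta=1/(8J)$. For $-J\le i\le J$, take $\sigma_i=3/8+i\eta$ and $a_{0,i}\propto e^{-i^2}$. There is no thresholding. Fix $t\le N<J^2$ and put $u_i=-i^2+\phi_t(\sigma_i)$. By~\eqref{eq:drift},
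\[
u_{\pm J}-u_0\le-J^2+t<0,\qquad u_{i+1}-2u_i+u_{i-1}\ge-2-64t\eta^2\ge-3 .
\]
So $u_i$ is largest at an interior index, and one of its neighbors is within $3/2$ of the maximum. Hence $1-\max_ia_{t,i}^2\ge1/(1+e^3)>1/22$. Since $J^2\le4N$, inequality~\eqref{eq:var} gives $T\ge1/(16\cdot22\cdot256N)\ge10^{-5}/N$.

\emph{(c)} Put $\delta=(2N)^{-1/2}$ and take $p>1+1/\alpha_0$. Choose a unit vector $\mb x$ with $x_1=\delta$ and $x_j^2<\alpha_0$ for $j>1$. Let $\bS=\mb x\mb x^\top$ and $\mb b_0=\mb e_1/2$. Suppose $\mb b_t=\xi_t\mb e_1$ with $1/2\le\xi_t<1/\delta$. Then $\mb a_t=\mb x$, and the proximal input is $\mb b_t+\tau(1-\delta\xi_t)\mb x$. Its first entry survives thresholding, and all the others are set to zero. By induction, for $t\le N$,
\[
1-\delta\xi_t=(1-\tau\delta^2)^t(1-\delta/2)\ge\tfrac14 .
\]
Therefore $T=\frac12\delta^2(1-\delta\xi_t)^2\ge1/(64N)$.
\end{proof}

\begin{thebibliography}{99}
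\bibitem{pam} H.~Attouch, J.~Bolte, P.~Redont and A.~Soubeyran. Proximal alternating minimization and projection methods for nonconvex problems. \emph{Math. Oper. Res.} 35, 2010.
\bibitem{barvinok} A.~Barvinok. Feasibility testing for systems of real quadratic equations. \emph{Discrete Comput. Geom.} 10, 1993.
\bibitem{bcr} J.~Bochnak, M.~Coste and M.-F.~Roy. \emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem{palm} J.~Bolte, S.~Sabach and M.~Teboulle. Proximal alternating linearized minimization for nonconvex and nonsmooth problems. \emph{Math. Program.} 146, 2014.
\bibitem{amanpg} S.~Chen, S.~Ma, L.~Xue and H.~Zou. An alternating manifold proximal gradient method for sparse PCA and sparse CCA. arXiv:1903.11576, 2019.
\bibitem{cpq} Y.~Chen, S.~Pan and A.~Qi. Explicit KL exponents for PLQ functions on the sphere. arXiv:2611.32392, 2026.
\bibitem{dk} D.~D'Acunto and K.~Kurdyka. Bounding the length of gradient trajectories. \emph{Ann. Polon. Math.} 127, 2021.
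\bibitem{vp} N.~B.~Erichson, P.~Zheng, K.~Manohar, S.~L.~Brunton, J.~N.~Kutz and A.~Y.~Aravkin. Sparse principal component analysis via variable projection. arXiv:1804.00341, 2018.
\bibitem{gp} D.~Grigoriev and D.~V.~Pasechnik. Polynomial-time computing over quadratic maps I: sampling in real algebraic sets. \emph{Comput. Complexity} 14, 2005.
\bibitem{josz} C.~Josz. Global convergence of the gradient method for functions definable in o-minimal structures. arXiv:2303.03534, 2023.
\bibitem{lrt} A.~Lerario, L.~Rizzi and D.~Tiberio. Sard properties for polynomial maps in infinite dimension. arXiv:2407.02296, 2024.
\bibitem{lu} Z.~Lu. Iterative hard thresholding methods for $l_0$ regularized convex cone programming. arXiv:1211.0056, 2012.
\bibitem{solari} O.~S.~Solari. Polar ascent for sparse PCA on the Stiefel manifold: exact models, finite identification and local rates. arXiv:2610.25721, 2026.
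\bibitem{wu} Y.~Wu, S.~Pan and S.~Bi. Kurdyka--{\L}ojasiewicz property of zero-norm composite functions. \emph{J. Optim. Theory Appl.} 188, 2021.
\bibitem{yomdin} Y.~Yomdin. The geometry of critical and near-critical values of differentiable mappings. \emph{Math. Ann.} 264, 1983.
\bibitem{zou} H.~Zou, T.~Hastie and R.~Tibshirani. Sparse principal component analysis. \emph{J. Comput. Graph. Statist.} 15, 2006.
\end{thebibliography}

\end{document}
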